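\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}

\title{Testing for an unknown continuous symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for invariance of a regression function usually require the group to be named in advance. We ask how much data is needed to test, all at once, every continuous symmetry generated by vector fields from a $p$-dimensional dictionary on the unit ball of $\RR^d$. For Lipschitz models with bounded responses and a known noise bound, a pairwise test needs $\tilde O(\sqrt{Kpd}+pd)$ observations, under any design and at fixed accuracy, to decide all symmetries that leave at most $K$ effective orbits. The Lipschitz constant and a tolerance on the invariance enter this bound only through logarithms. For polynomial vector fields of any fixed positive degree we prove a matching lower bound, for a worst-case design and a polynomially large Lipschitz constant. In this sense testing for an unknown connected affine group takes $\tilde\Theta(d^{3/2}\sqrt K+d^3)$ observations and fitting takes $\tilde\Theta(K+d^3)$, although the affine group has only $d^2+d$ parameters. For discrete subgroups of the Lorentz group, simultaneous testing can take $e^{cd}$ observations even when $K=2$.
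\end{abstract}

\section{Introduction}

A symmetry can make a high dimensional regression problem small. A radial function of a thousand variables is a function of one variable, and so is a function of the mass of a particle, whatever frame its momentum is recorded in. A model that knows the symmetry only has to learn one value per orbit \cite{tahmasebi}. A model that assumes a false symmetry carries a bias that no amount of data removes.

Christie and Aston \cite{CA22} therefore proposed to test a symmetry before building it into a model. Their test moves one covariate by a group element, finds a second covariate nearby, and checks whether the two responses are too far apart. The group is an input to this test. Yet the situations that motivate it, such as a protein with an unknown axis of rotation, are those in which the group is not known. A large literature now searches for the group, typically by learning infinitesimal generators from a dictionary of linear or polynomial vector fields \cite{dehmamy,yang,shaw,otto}.

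Such a search can overfit. With enough candidates, some false symmetry will pass the test by chance. In this paper we find how many observations rule this out. The natural guesses are the dimension $p$ of the dictionary, which describes one generator, and $p^2$, which describes a space of generators. The cost turns out to be governed by $pd$: we prove this as an upper bound for every dictionary, and as a worst-case lower bound for polynomial dictionaries. For affine groups $pd$ is of order $d^3$, halfway between the two guesses. We also show that no polynomial bound survives if the search includes all discrete linear groups.

\section{Background and our contributions}
\label{sec:background}

Let $\cX$ be the closed unit ball of $\RR^d$. We observe i.i.d.\ data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ from a law $P$ on $\cX\times[-1,1]$, and call the law $\mu$ of $X_i$ the design. A \textbf{dictionary} is a $p$-dimensional space $\fV$ of vector fields on $\cX$, with a Euclidean norm scaled so that
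\begin{equation}
\label{eq:dict}
|v(x)|\le\|v\|,\qquad |v(x)-v(x')|\le\|v\|\,|x-x'|.
\end{equation}
The main example is the space $\fP_r$ of polynomial fields of degree at most $r$, where $\|v\|$ is $(r+1)^2$ times the Euclidean norm of the coefficients. It has $p=d\binom{d+r}{r}$, and $\fP_1$ is the Lie algebra of the affine group.

A \textbf{candidate} is any linear subspace $\fg\subseteq\fV$. This includes the Lie algebra of every connected group whose generators lie in $\fV$. The group need not be compact, act by isometries, or preserve $\mu$. Fix a Lipschitz constant $L\ge1$ and a tolerance $\tau\in(0,1]$. The \textbf{symmetric model} of $\fg$ is
\begin{equation}
\label{eq:model}
\cF_\fg=\big\{h:\cX\to\RR \text{ is $L$-Lipschitz}:\ |\nabla h(x)\cdot v(x)|\le\tau\|v\|\text{ for all }v\in\fg\text{ and Lebesgue-a.e.\ }x\big\}.
\end{equation}
It contains every $L$-Lipschitz function that is exactly invariant under the flows of $\fg$. Following \cite{CA22}, we attach to it the variation bound
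\[
V_\fg(x,x')=\sup_{h\in\cF_\fg}|h(x)-h(x')|.
\]
This is a pseudo-metric with $V_\fg(x,x')\le L|x-x'|$, in which travel along an orbit is almost free (Lemma \ref{lem:basic}).

Fix accuracy parameters $\eta,\delta\in(0,1/40]$. The number of \textbf{effective orbits} $K_\fg$ is the least number of closed $V_\fg$-balls of radius $\eta$ whose union has $\mu$-measure at least $1-\delta$. It measures what is left to learn once the symmetry is imposed. It can be exponential in $d$ for $\fg=0$, whereas for the rotation algebra and small $\tau$ it is $O(L/\eta)$ in every dimension.

Finally fix a noise bound $t\ge0$. We say that
\begin{itemize}
\item $\fg$ \textbf{fits} if some $h\in\cF_\fg$ has $|Y-h(X)|\le t$ almost surely;
\item $\fg$ \textbf{fails} if every $h\in\cF_\fg$ has $P(|Y-h(X)|>t+2\eta)>4\delta$.
\end{itemize}
A procedure that accepts or rejects each candidate is \textbf{$K$-correct} on a dataset if, among the candidates with $K_\fg\le K$, it accepts all that fit and rejects all that fail. Its verdicts can then be trusted however one of these candidates is selected, even with the same data.

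Existing tests for symmetry of a regression function or a conditional law concern a given group \cite{CA22,chiu}. Christie and Aston later applied their test along a lattice of subgroups \cite{CA23}, and built estimators that adapt, in fixed dimension, to an unknown connected subgroup of a properly acting Lie group \cite{CA24}. Soleymani et al.\ \cite{soleymani} recover subgroups of bounded index in a finite group, and Cholaquidis et al.\ \cite{cholaquidis} test a distribution for an unknown mirror. The closest precedent for our rate is due to Ye and Li \cite{yeli}. They show that identifying a subgroup of rank $k$ and index $K$ in an elementary abelian group takes $\Theta(\sqrt{Kk}+k)$ uniform examples of a function that labels its cosets. To our knowledge, the dependence on dimension of a search over continuous symmetries of a nonparametric regression function, with non-compact groups allowed, has not been determined. Our contributions are as follows.
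\begin{itemize}
\item We give (in Section \ref{sec:test}) an exhaustive form of the test of \cite{CA22}. For fixed $\eta$ and $\delta$ it is $K$-correct with high probability from $\tilde O(\sqrt{Kpd}+pd)$ observations, for every $P$. Here $\tilde O$ hides logarithms of $p$, $L$ and $1/\tau$. We also show that after $\tilde O(K+pd)$ observations the training error is accurate for all these symmetric models at once.
\item We prove (in Section \ref{ssec:poly}) that for $\fP_r$, $r\ge1$, the resulting testing and fitting rates are optimal up to logarithms. The lower bounds use a particular design, a small positive noise bound and a polynomially large $L$. The testing bound applies even to the question of whether any symmetry with at most $K$ effective orbits is present.
\item We show (in Section \ref{ssec:discrete}) that, for a particular design, a $2$-correct procedure for the discrete subgroups of the Lorentz group needs exponentially many observations.
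\end{itemize}

\section{Exhaustive Variation Test}
\label{sec:test}

\subsection{Methodology}

If $\fg$ fits, then almost surely $|Y_i-Y_j|\le V_\fg(X_i,X_j)+2t$ for all $i,j$. Algorithm \ref{algo} rejects $\fg$ when some pair breaks this inequality. It uses no knowledge of $\mu$, $K$, $\eta$ or $\delta$.

\begin{algorithm}[h]
\caption{Exhaustive Variation Test}
\label{algo}
\begin{algorithmic}[1]
\Procedure{ExhVarTest}{$\mathcal D$, $\fg$, $L$, $\tau$, $t$}
\For{$1\le i<j\le n$}
\If{$|Y_i-Y_j|-V_\fg(X_i,X_j)>2t$} \Return Reject \EndIf
\EndFor
\State \Return Accept
\EndProcedure
\end{algorithmic}
\end{algorithm}

The asymmetric variation test of \cite{CA22} compares $|Y_i-Y_j|$ with $L|g\cdot X_i-X_j|$ for randomly drawn $g$. If $g\cdot X_i$ is reached from $X_i$ by unit time flows inside the ball, along fields whose norms sum to $\ell$, then $V_\fg(X_i,X_j)\le L|g\cdot X_i-X_j|+\tau\ell$. Up to the tolerance, Algorithm \ref{algo} thus makes all of these comparisons at once.

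\subsection{Choices of $t$ and of $\tau$}

The noise need not be small if its bound is tight, a condition that also appears in the consistency result of \cite{CA22}. Suppose that $Y=f(X)+\epsilon$, where $\epsilon$ is independent of $X$, $|\epsilon|\le t$, and both $\PP(\epsilon>t-\eta)$ and $\PP(\epsilon<-t+\eta)$ are at least $\pi_0>0$. Then $\fg$ fits whenever $f\in\cF_\fg$. It fails whenever $\mu(|f-h|>3\eta)>4\delta/\pi_0$ for all $h\in\cF_\fg$.

The tolerance will enter only through $\log(1/\tau)$. It can therefore be set to any inverse power of $dK$ at a logarithmic cost.

\subsection{Sample complexity of this test}

The candidates form a family with of order $p^2$ parameters. Restricting to Lie algebras does not help: every space of $d\times d$ matrices supported on an off-diagonal $d/2\times d/2$ block is a Lie algebra, which gives of order $d^4$ parameters. However, many different candidates have nearly the same model.

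\begin{prop}
\label{prop:count}
There is an absolute constant $C_0$ such that, with
\begin{equation}
\label{eq:D}
D=\frac{C_0}{\eta^2}\,pd\,\log^2\Big(\frac{pL}{\eta\tau}\Big),
\end{equation}
the subspaces of $\fV$ can be divided into at most $e^D$ classes so that $\cF_{\fg}\subseteq(1+\eta/2)\cF_{\fg'}$ whenever $\fg$ and $\fg'$ are in the same class.
\end{prop}

The reason is that $\tilde O(d)$ random elements of $\fg$ impose almost the same constraints in \eqref{eq:model} as all of $\fg$. Each of them has $p$ coordinates. This is a quantitative counterpart of the advice in \cite{CA22} to test on generators.

\begin{thm}
\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every dictionary, every law $P$ on $\cX\times[-1,1]$, every $K\ge1$ and every $\beta\in(0,1)$. Put $D_\beta=D+\log(2/\beta)$. Almost surely Algorithm \ref{algo} accepts every candidate that fits. If
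\[
n\ge\frac C\delta\Big(\sqrt{KD_\beta/\eta}+D_\beta\Big),
\]
then it is $K$-correct with probability at least $1-\beta$.
\end{thm}

For comparison, the next result bounds the cost of fitting a model after the search. Let $\mathcal H_K$ be the set of $[-1,1]$-valued functions that lie in $\cF_\fg$ for some $\fg$ with $K_\fg\le K$. No noise bound is needed here.

\begin{thm}
\label{thm:fit}
In the setting of Theorem \ref{thm:upper}, if $n\ge C\eta^{-2}\big(K\log(3/\eta)+D_\beta\big)$, then with probability at least $1-\beta$
\[
\sup_{h\in\mathcal H_K}\Big|\frac1n\sum_{i=1}^n(Y_i-h(X_i))^2-\EE(Y-h(X))^2\Big|\le 29\eta+8\delta .
\]
Hence, when $\mu$ is known, least squares over $\mathcal H_K$ has risk within $60\eta+16\delta$ of the infimum over $\mathcal H_K$ on this event.
\end{thm}

These three results are proved in Appendix \ref{app:upper}.

\section{Lower Bounds}

\subsection{Polynomial vector fields}
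\label{ssec:poly}

One might expect the factor $d$ in \eqref{eq:D} to be an artefact of the proof. The following example shows why it is not. For any cubic form $q$ on $\RR^m$, consider
\[
I(u,w,z)=z+\langle u,w\rangle+q(u),\qquad (u,w,z)\in\RR^m\times\RR^m\times\RR .
\]
Translating $u$ changes $q$ by a quadratic polynomial, and an affine shear of $w$ and $z$ cancels the change. So every level set of $I$ is a single orbit of a connected group of affine maps. For $m=1$ these level sets are copies of Cayley's ruled cubic surface, whose homogeneity is classical \cite{nomizu}. For large $m$ the form $q$ has about $m^3/6$ free coefficients. Thus an affine symmetry with a one-dimensional space of orbits can hide an arbitrary cubic form.

\begin{thm}
\label{thm:lower}
Let $\fV=\fP_r$ with $r\ge1$, and let $0<t\le1/8$. There are a noise density $\varphi$ on $[-t,t]$ and positive constants $c,d_0,K_0$, depending only on $r,t,\eta,\delta$, with the following property. Let $d\ge d_0$, $K\ge K_0$, $L=(dK)^{r+2}$ and $\tau\in[1/L,1]$. Consider the model $Y=f(X)+\epsilon$, where $f$ is $L$-Lipschitz, $|f|\le1/2$ and $\epsilon\sim\varphi$ is independent of $X$, and the hypotheses
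\begin{align*}
H_0&: f\text{ is exactly invariant under the flows of some Lie algebra }\fg\subseteq\fP_r\text{ with }K_\fg\le K,\\
H_1&: \text{every candidate with }K_\fg\le K\text{ fails}.
\end{align*}
There is a design $\mu$ for which the following hold, even when $\mu$ and $\varphi$ are known.
\begin{enumerate}
\item[(a)] If $n\le c\big(\sqrt{Kd^{r+2}}+d^{r+2}\big)$, the worst-case type I and type II error probabilities of any test of $H_0$ against $H_1$ sum to at least $9/10$.
\item[(b)] If $n\le c\big(K+d^{r+2}\big)$, any estimator has $\EE\|\hat f-f\|_{L^2(\mu)}^2\ge1/10$ for some $f$ satisfying $H_0$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:lower}. A $K$-correct procedure decides between $H_0$ and $H_1$, by reporting whether it accepts any candidate with $K_\fg\le K$. In the setting of the theorem $D$ is of order $d^{r+2}\log^2(dK)$. Theorems \ref{thm:upper} and \ref{thm:fit} are therefore optimal there up to a factor $\log^2(dK)$, for fixed small $\eta$ and $\delta$.

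\subsection{Discrete groups}
\label{ssec:discrete}

For a group $G$ of linear maps, let $\cF_G$ be the $L$-Lipschitz functions on $\cX$ with $h(g\cdot x)=h(x)$ whenever $g\in G$ and both points lie in $\cX$. Define $V_G$, $K_G$, fitting and failing from $\cF_G$ as before. The Lie algebras of the connected subgroups of the Lorentz group $O(1,d-1)$ are covered by Theorem \ref{thm:upper}. Its discrete subgroups can explain any labels on exponentially many points.

\begin{thm}
\label{thm:discrete}
There are absolute constants $c,C,L$ such that for all large $d$ there are points $x_1,\dots,x_M\in\cX$, with $M\ge e^{cd}$, that have the following property. For every $\lambda\in\{-1,1\}^M$ there is a discrete group $G_\lambda\le O(1,d-1)$, generated by reflections of operator norm at most $C$, such that points with equal labels $\lambda_i$ share an orbit and some $h\in\cF_{G_\lambda}$ has $h(x_i)=\lambda_i$ for all $i$.

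Moreover, let $\mu$ be uniform on these points, $t\le1/8$ and $n\le M/2$. For any procedure there is a noiseless labelling under which the probability that it is $2$-correct for the groups $G_\lambda$ is at most $4\cdot2^{-0.03M}$.
\end{thm}

The proof, in Appendix \ref{app:discrete}, uses the classical ping-pong construction of reflection groups in hyperbolic space.

\section{Conclusion}

\textbf{Comparison of testing and fitting.} Table \ref{tab} collects the rates for connected affine groups. Not knowing the group adds to the cost of fitting, but it multiplies the cost of testing. In the worst case, and up to logarithms, a test for an unknown group needs less data than fitting the model exactly when $K\gg d^3$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& One given group & All connected affine groups\\
\midrule
Testing & $O(\sqrt K)$ & $\tilde\Theta(d^{3/2}\sqrt K+d^3)$\\
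Fitting & $O(K)$ & $\tilde\Theta(K+d^3)$\\
\bottomrule
\end{tabular}
\caption{Worst-case sample sizes at fixed accuracy, with $t$, $L$ and $\tau$ as in Theorem \ref{thm:lower} and, for fitting, a known design. The first column follows from the proofs in Appendix \ref{app:upper} with a single class.}
\label{tab}
\end{table}

\textbf{Testing in the other direction.} Christie and Aston asked for a test that gives confidence in the presence of a symmetry. Theorem \ref{thm:upper} gives a guarantee of this kind, even for a symmetry chosen from the data. With probability $1-\beta$, every accepted candidate with $K_\fg\le K$ has a model that predicts a new response to within $t+2\eta$ with probability at least $1-4\delta$.

\textbf{Computational complexity.} Our results concern the number of observations. For one candidate the test needs $O(n^2)$ evaluations of $V_\fg$. We make no claim that these evaluations, or the search over candidates, can be done quickly.

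\textbf{Limitations.} We treat invariance with a bounded scalar response, and the test needs $L$ and $t$. The models it certifies are invariant only up to the tolerance $\tau$. The number $K_\fg$ depends on the design, although the $V_\fg$-covering number of $\cX$ always bounds it. The lower bounds use finite designs that the groups do not preserve, and particular designs or dictionaries may be easier.

\textbf{Future work.} We do not know whether one can take $\tau=0$ for affine fields. It would also be useful to treat equivariance with an unknown action on a vector-valued response, where consistency of all pairs need not produce a single model.

\section*{Broader Impact}

Symmetries found by automated searches are sometimes read as scientific findings. Our upper bounds say when agreement with the data supports that reading. Our lower bounds show that with less data, or with too rich a family of groups, it may carry no information.

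\appendix

\section{Appendix: Proofs of the Upper Bounds}
\label{app:upper}

In this appendix $c$ and $C$ are positive absolute constants. We begin with two elementary properties of the models.

\begin{Lem}
\label{lem:basic}
\emph{(i)} $\cF_\fg$ contains the constants. It is closed under negation, addition of constants, and finite-valued pointwise suprema and infima. In particular it is closed under clipping to $[-1,1]$, and $V_\fg(\cdot,x')\in\cF_\fg$ for every $x'$.

\emph{(ii)} If the unit time flow of $v\in\fg$ carries $x$ to $x'$ within the interior of $\cX$, then $V_\fg(x,x')\le\tau\|v\|$.
\end{Lem}

\begin{proof}
(i) The gradient of the maximum of two Lipschitz functions equals one of their gradients almost everywhere, so $\cF_\fg$ is closed under finite maxima. It is closed under uniform limits, because the gradients then converge weak-$*$ in $L^\infty$, which preserves the bounds in \eqref{eq:model}. A finite-valued supremum of $L$-Lipschitz functions on $\cX$ is a uniform limit of finite maxima. Infima follow by negation. Finally $V_\fg(\cdot,x')=\sup_{h\in\cF_\fg}\{h(\cdot)-h(x')\}$.

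(ii) Let $h_\kappa$ be a mollification of $h\in\cF_\fg$ at a small scale $\kappa$. By \eqref{eq:dict} and \eqref{eq:model}, $|\nabla h_\kappa\cdot v|\le(\tau+L\kappa)\|v\|$ along the trajectory. Integrate and let $\kappa\to0$.
\end{proof}

We use the Johnson--Lindenstrauss lemma \cite{JL} in the following form. Let $S\subset\RR^p$ be finite and non-empty, let $\theta\in(0,1/2)$, and let $J\le p$ be at least $\min\{p,\,C\theta^{-2}\log(1+|S|)\}$. Then there is a linear map $\RR^p\to\RR^J$ of operator norm at most $\sqrt p$ that multiplies the length of each vector in $S$ by a factor in $[1-\theta,1+\theta]$. (It is a rescaled random orthogonal projection.)

\begin{proof}[Proof of Proposition \ref{prop:count}]
Identify $\fV$ with $\RR^p$, and let $\Pi_\fg$ be the orthogonal projection onto $\fg$. For $x\in\cX$ and $|\xi|\le L$, define $e(x,\xi)\in\fV$ by $\langle e(x,\xi),v\rangle=\xi\cdot v(x)$. An $L$-Lipschitz function $h$ lies in $\cF_\fg$ if and only if
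\begin{equation}
\label{eq:dual}
\|\Pi_\fg\, e(x,\nabla h(x))\|\le\tau\quad\text{for a.e.\ }x.
\end{equation}
Let $\mathcal E$ be the set of all the vectors $e(x,\xi)$. By \eqref{eq:dict}, $\|e(x,\xi)\|\le L$ and $\|e(x,\xi)-e(x',\xi')\|\le L|x-x'|+|\xi-\xi'|$. Put $\theta=\eta/20$ and $\kappa=\theta\tau$. Then $\mathcal E$ has a $\kappa$-net $S\subseteq\mathcal E$ with $|S|\le(5L/\kappa)^{2d}$.

For each $\fg$, apply the Johnson--Lindenstrauss lemma to $\Pi_\fg S$ and compose the resulting map with $\Pi_\fg$. This gives a $J\times p$ matrix $A_\fg$ of operator norm at most $\sqrt p$, where $J\le\min\{p,\,C\theta^{-2}d\log(5L/\kappa)\}$ does not depend on $\fg$, such that
\[
(1-\theta)\|\Pi_\fg e\|\le|A_\fg e|\le(1+\theta)\|\Pi_\fg e\|\qquad(e\in S).
\]
Round the entries of $A_\fg$ to multiples of $\kappa/(pL)$. This changes each $A_\fg e$ by at most $\kappa$. Put two subspaces in the same class if their rounded matrices agree. The number of classes is at most $(5p^{3/2}L/\kappa)^{Jp}$, which is at most $e^D$ for a suitable $C_0$.

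Let $\fg,\fg'$ be in the same class, and let $e\in\mathcal E$ have $\|\Pi_\fg e\|\le\tau$. Choose $e_0\in S$ within $\kappa$ of $e$. Then $|A_\fg e_0|\le(1+\theta)^2\tau$ and $|A_{\fg'}e_0|\le|A_\fg e_0|+2\kappa$, so
\[
\|\Pi_{\fg'}e\|\le\Big(\frac{(1+\theta)^2+2\theta}{1-\theta}+\theta\Big)\tau\le(1+10\theta)\tau=(1+\eta/2)\tau .
\]
By \eqref{eq:dual}, $h\in\cF_\fg$ implies $h/(1+\eta/2)\in\cF_{\fg'}$.
\end{proof}

Next we show that a single failing candidate is exposed with very high probability. Call a pair of points $\omega=(x,y)$ and $\omega'=(x',y')$ a \emph{witness} against $\fg$ if
\[
|y-y'|>V_\fg(x,x')+2t+\eta .
\]
Finding violated pairs by the birthday paradox is familiar from monotonicity testing \cite{fischer}. To get an exponential bound we grow a neighbourhood one point at a time, in the manner of \cite{KW}.

\begin{Lem}
\label{lem:witness}
Suppose that $\fg$ fails, $K_\fg\le K$ and $n\ge2$. The probability that $\mathcal D$ contains no witness against $\fg$ is at most $2\exp\big(-c\min\{\delta n,\ \eta\delta^2n^2/K\}\big)$.
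\end{Lem}

\begin{proof}
Make the balls in the definition of $K_\fg$ disjoint, and cut $[-1,1]$ into intervals of length at most $\eta$. Taking products gives at most $K'=3K/\eta$ disjoint cells of total $P$-mass at least $1-\delta$. Two points of one cell have $V_\fg(x,x')\le2\eta$ and $|y-y'|\le\eta$. Let $W(\omega)$ be the set of points that form a witness with $\omega$. All these sets are Borel, since $V_\fg$ is continuous.

We claim that for every Borel set $U$ with $P(U)\le\delta$, the set
\[
T_U=\{\omega:P(W(\omega)\setminus U)\ge\delta/K'\}
\]
has $P(T_U)\ge\delta$. Suppose not. Let $\Omega$ consist of the points outside $U\cup T_U$ that lie in a cell $B$ with $P(B\setminus U)\ge\delta/K'$. Then $P(\Omega)\ge1-4\delta$. Take $\omega,\omega'\in\Omega$, and let $B$ be the cell of $\omega'$. Since $P(W(\omega)\setminus U)<P(B\setminus U)$, some $\omega''\in B$ does not form a witness with $\omega$. Hence
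\[
|y-y'|\le|y-y''|+\eta\le V_\fg(x,x'')+2t+2\eta\le V_\fg(x,x')+2t+4\eta .
\]
Now use McShane's formula \cite{mcshane}
\[
h(x)=\inf_{(x',y')\in\Omega}\{y'+V_\fg(x,x')\}+t+2\eta .
\]
By Lemma \ref{lem:basic}, $h\in\cF_\fg$. For $(x,y)\in\Omega$, the choice $(x',y')=(x,y)$ gives $h(x)\le y+t+2\eta$, and the previous inequality gives $h(x)\ge y-t-2\eta$. So $\fg$ does not fail. This contradiction proves the claim.

Let $n_1=\lfloor n/2\rfloor$ and $U_i=\bigcup_{j\le i}W(X_j,Y_j)$. As long as $P(U_i)\le\delta$, the claim shows that $P(U_{i+1})\ge P(U_i)+\delta/K'$ with conditional probability at least $\delta$. Comparison with a $\mathrm{Binom}(n_1,\delta)$ variable and Chernoff's bound give
\[
P(U_{n_1})\ge\min\{\delta,\ n_1\delta^2/(2K')\}
\]
except with probability $e^{-n_1\delta/8}$. If there is no witness, the next $n_1$ observations all avoid $U_{n_1}$. Given the first $n_1$ observations, this has probability at most $\exp(-n_1P(U_{n_1}))$.
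\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\fg$ fits through $h$, then $|y-h(x)|\le t$ on the whole support of $P$, as $h$ is continuous. Almost surely the data lie in this support, and then every candidate that fits is accepted.

Call a candidate bad if it fails and has $K_\fg\le K$. From each class of Proposition \ref{prop:count} that contains a bad candidate, choose one. By Lemma \ref{lem:witness} and a union bound, with probability at least $1-\beta$ the data contain a witness against each of the chosen candidates. Let $\fg'$ be any bad candidate, let $\fg$ be the one chosen from its class, and let observations $i,j$ be a witness against $\fg$. Then $V_\fg(X_i,X_j)<|Y_i-Y_j|\le2$, so
\[
V_{\fg'}(X_i,X_j)\le(1+\eta/2)V_\fg(X_i,X_j)\le V_\fg(X_i,X_j)+\eta<|Y_i-Y_j|-2t .
\]
Thus $\fg'$ is rejected.
\end{proof}

The next lemma is used both for Theorem \ref{thm:fit} and for the lower bound.

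\begin{Lem}
\label{lem:net}
There is a collection $\mathcal N$ of at most $e^D(3/\eta)^K$ pairs $(h_0,B)$, with $h_0:\cX\to[-1,1]$ and $\mu(B)\ge1-\delta$, such that every $h\in\mathcal H_K$ satisfies $|h-h_0|\le3\eta$ on $B$ for some pair in $\mathcal N$.
\end{Lem}

\begin{proof}
From each class that contains a candidate with $K_\fg\le K$, choose one such $\fg$. Let $B$ be the union of its balls, and make these disjoint. Include every $h_0$ that vanishes off $B$ and equals a multiple of $\eta$ in $[-1,1]$ on each piece. If $h\in\cF_{\fg'}$ with $\fg'$ in this class, then on each ball $h$ is within $(1+\eta/2)\eta\le2\eta$ of its value at the centre. Rounding that value gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the sample means of $(Y-h_0(X))^2$ and $\mathbf 1\{X\notin B\}$ are within $\eta$ of their expectations for all $(h_0,B)\in\mathcal N$. For $h\in\mathcal H_K$ and its pair,
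\[
\big|(Y-h(X))^2-(Y-h_0(X))^2\big|\le12\eta+4\cdot\mathbf 1\{X\notin B\}.
\]
So the deviation for $h$ is at most $\eta+(12\eta+4\delta)+(12\eta+4\delta+4\eta)=29\eta+8\delta$. The last statement follows for any function whose training error is within $2\eta$ of the infimum.
\end{proof}

\section{Appendix: Proof of the Lower Bound for Polynomial Fields}
\label{app:lower}

In this appendix $c$ and $C$ may depend on $r,t,\eta,\delta$, and $C_r$ depends only on $r$. We take $d_0$ and $K_0$ as large as needed.

\subsection{The design and the symmetric functions}

Put $s=r+2$, $m=\lfloor(d-2)/2\rfloor$ and $N=\binom ms$, so that $N$ is of order $d^{r+2}$. Write $x=(u,w,z,b)\in\RR^m\times\RR^m\times\RR\times\RR$. If $d$ is odd, the spare coordinate is zero on the design and is ignored by all functions and fields below. Let $\rho=C_1/(dK)$ and $k=\lfloor c_1K\rfloor$, with constants $C_1\ge1\ge c_1$ chosen in Lemma \ref{lem:null}. The design $\mu$ is uniform on the $M=k2^m$ points
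\[
\big(\rho\sigma,\,0,\,0,\,j/(2k)\big),\qquad\sigma\in\{-1,1\}^m,\quad j\in\{1,\dots,k\}.
\]
For $\gamma\in\RR^N$, indexed by the $s$-element subsets of $\{1,\dots,m\}$, let
\[
q_\gamma(u)=N^{-1/2}\sum_{|S|=s}\gamma_S\prod_{i\in S}u_i,\qquad I_\gamma(x)=z+\langle u,w\rangle+q_\gamma(u).
\]
Let $\Phi$ be the standard normal distribution function. For phases $\Theta=(\Theta_1,\dots,\Theta_k)$, set
\[
F(j/(2k),\zeta)=\tfrac12\cos\big(2\pi\Phi(\zeta)+\Theta_j\big).
\]
Extend $F$ to all $b$ by linear interpolation, keeping it constant in $b$ beyond the end points. Define $f_{\gamma,\Theta}(x)=F(b,\rho^{-s}I_\gamma(x))$. At the design point $(\sigma,j)$ this equals $F(j/(2k),q_\gamma(\sigma))$.

\begin{Lem}
\label{lem:null}
For suitable $C_1$ and $c_1$, if $|\gamma|^2\le2N$ then $f_{\gamma,\Theta}$ is $L$-Lipschitz and satisfies $H_0$.
\end{Lem}

\begin{proof}
Write $q=q_\gamma$ and $I=I_\gamma$. The coefficient vector of $q$ has norm at most $\sqrt2$. Hence $|\nabla q(u)|\le\sqrt2\,s|u|^{s-1}$, and $|\nabla I|\le C_r$ on $\cX$. Since $\rho^{-s}=L/C_1^s$ and $|\partial_\zeta F|\le2$, we can choose $C_1$, depending only on $r$, so that $f_{\gamma,\Theta}$ is $L/2$-Lipschitz in $(u,w,z)$. It is $2k$-Lipschitz in $b$, and $2k\le L/2$.

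Let $\fg$ be the space of all fields of the form
\[
\big(a,\ A(u),\ B(u)-\langle a,w\rangle,\ 0\big)
\]
that annihilate $I$, where $a\in\RR^m$, and $A$ and $B$ are vector-valued and scalar polynomials of degree at most $r$. The bracket of two such fields has the same form with $a=0$, and it annihilates $I$. So $\fg$ is a Lie algebra contained in $\fP_r$. Its flows exist for all time, since one can integrate $u$, then $w$, then $z$. They preserve $I$ and $b$, and hence $f_{\gamma,\Theta}$.

It remains to bound $K_\fg$. By Euler's identity $\nabla^2q(u)u=(r+1)\nabla q(u)$, the algebra $\fg$ contains
\[
v_a=\Big(a,\ -\tfrac1{r+1}\nabla^2q(u)a,\ -\langle a,w\rangle,\ 0\Big)\qquad\text{and}\qquad v_a'=\big(0,\ a,\ -\langle u,a\rangle,\ 0\big).
\]
By Cauchy--Schwarz, the squared coefficients of $\nabla^2q(u)a$ sum to at most $2s(s-1)|a|^2$. So both fields have norm at most $C_r|a|$.

Start from a design point $x=(u,0,0,b)$, where $|u|\le d^{-1/2}$ once $K\ge C_1$. The unit time flow of $v_{-u}$ moves the first block to $0$, and moves the second along a segment to $w_1=\nabla q(u)/(r+1)$. The unit time flow of $v'_{-w_1}$ then moves the second block to $0$. As $I$ is preserved, the end point is $(0,0,I(x),b)$. Throughout, $|(u,w,z)|\le C_rd^{-1/2}$ and $b\le1/2$, so the path stays in the interior of $\cX$. By Lemma \ref{lem:basic},
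\[
V_\fg\big(x,(0,0,I(x),b)\big)\le C_rd^{-1/2}\le\eta/2 .
\]
For uniform $\sigma$ we have $\EE_\sigma q(\sigma)^2=|\gamma|^2/N\le2$. So $|I(x)|\le\rho^s\sqrt{2/\delta}$ on a set of $\mu$-measure at least $1-\delta$. Take as centres the points $(0,0,z,j/(2k))$, with $z$ in a grid of spacing $\eta/L$ on this range. Since $V_\fg(x,x')\le L|x-x'|$ and $L\rho^s=C_1^s$, we get $K_\fg\le k\big(2+2C_1^s\sqrt{2/\delta}/\eta\big)$. This is at most $K$ for small $c_1$.
\end{proof}

\subsection{The symmetric functions look like noise}

Let $\Lambda$ be the arcsine law on $[-1/2,1/2]$, that is, the law of $\frac12\cos\vartheta$ for a uniform angle $\vartheta$. It has mean $0$, variance $1/8$ and density at least $2/\pi$. Let $\varphi(y)$ be proportional to $(t^2-y^2)_+^5$, and let $\nu$ be the density of $\Lambda*\varphi$. Let $P_*=(\mu\otimes\nu)^n$, under which the responses are independent of the covariates.

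We use two priors. In both, $\gamma\sim N(0,I_N)$. Under \emph{prior A} all phases are zero. Under \emph{prior B} the phases are i.i.d.\ uniform and independent of $\gamma$. Let $P_A$ and $P_B$ be the resulting laws of $\mathcal D$. Under either prior, the value of $f_{\gamma,\Theta}$ at each design point has law $\Lambda$.

\begin{Lem}
\label{lem:chi}
For a sufficiently small $c>0$, we have $\mathrm{TV}(P_A,P_*)\le1/200$ if $n\le cN$, and $\mathrm{TV}(P_B,P_*)\le1/200$ if $k\ge N$ and $n\le c\sqrt{kN}$.
\end{Lem}

\begin{proof}
We use the second moment method \cite{ingster}. As $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices to show that $\chi^2\le10^{-4}$.

\emph{Step 1: the likelihood of one response.} For $|\alpha|\le1/2$ let $\psi(\alpha)=\varphi(\cdot-\alpha)/\nu(\cdot)-1$. The function $\varphi^{1/5}$ is Lipschitz, so $\varphi(y-\alpha')\ge\varphi(y-\alpha)/32$ when $|\alpha'-\alpha|\le c\,\varphi(y-\alpha)^{1/5}$. Integrating over $\alpha'\sim\Lambda$ gives $\nu(y)\ge c\,\varphi(y-\alpha)^{6/5}$. Also $|\varphi^{(i)}|\le C\varphi^{3/5}$ for $i=0,1,2$. So the ratios $\varphi^{(i)}(y-\alpha)/\sqrt{\nu(y)}$ are uniformly bounded on the bounded set $\{\nu>0\}$. By dominated convergence, $\psi$ is a $C^2$ map into $L^2(\nu)$, bounded together with its first two derivatives. Moreover $\int\psi\,d\Lambda=0$.

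Put $a_\vartheta(\zeta)=\psi\big(\frac12\cos(2\pi\Phi(\zeta)+\vartheta)\big)$. This function and its first two derivatives in $\zeta$ are bounded by $C$. It has mean zero when $\zeta\sim N(0,1)$ and $\vartheta$ is fixed. It also has mean zero when $\vartheta$ is uniform and $\zeta$ is fixed. Finally $a_0$ is even, because $\Phi(-\zeta)=1-\Phi(\zeta)$.

\emph{Step 2: the overlap.} With inner products in $L^2(\nu)$, define
\[
Z_{\vartheta,\vartheta'}(\gamma,\gamma')=\EE_\sigma\big\langle a_\vartheta(q_\gamma(\sigma)),\,a_{\vartheta'}(q_{\gamma'}(\sigma))\big\rangle .
\]
For independent draws $(\gamma,\Theta)$ and $(\gamma',\Theta')$ from the prior,
\begin{equation}
\label{eq:chi}
1+\chi^2=\EE\Big(1+\frac1k\sum_{j=1}^kZ_{\Theta_j,\Theta_j'}\Big)^n\le\EE\exp\Big(\frac nk\sum_{j=1}^kZ_{\Theta_j,\Theta_j'}\Big).
\end{equation}
The inequality holds because the base of the power is an inner product of two likelihood ratios, and so is non-negative.

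Fix the two phases and regard $Z$ as a function of the standard Gaussian vector $(\gamma,\gamma')$. It is bounded and has mean zero. The map $\gamma\mapsto q_\gamma$ is linear and $\EE_\sigma q_\gamma(\sigma)^2=|\gamma|^2/N$. Differentiating $Z$ once and twice along a unit vector therefore gives
\begin{equation}
\label{eq:derivs}
|\nabla Z|\le C/\sqrt N,\qquad\|\nabla^2Z\|_{\mathrm{op}}\le C/N .
\end{equation}
We use the Maurey--Pisier inequality \cite{pisier}: for a Lipschitz function $H$ of a standard Gaussian vector and $\ell\ge2$,
\begin{equation}
\label{eq:MP}
\|H-\EE H\|_{\ell}\le C\sqrt\ell\,\big\||\nabla H|\big\|_{\ell}.
\end{equation}

\emph{Step 3: prior B.} Given $(\gamma,\gamma')$, the $k$ terms in \eqref{eq:chi} are i.i.d., bounded and centred. Since $n\le k$, each satisfies $\EE_{\vartheta,\vartheta'}e^{nZ/k}\le1+C(n/k)^2\,\EE_{\vartheta,\vartheta'}Z^2$. With Jensen's inequality this gives
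\[
1+\chi^2\le\EE\exp\Big(\frac{Cn^2}k\,\EE_{\vartheta,\vartheta'}Z^2\Big)\le\EE\exp\Big(\frac{Cn^2}kZ^2\Big).
\]
By \eqref{eq:derivs} and \eqref{eq:MP}, $\EE Z^{2\ell}\le(C\ell/N)^\ell$. Expanding the exponential yields $\chi^2\le\sum_{\ell\ge1}(Cn^2/(kN))^\ell$, which is at most $10^{-4}$ for small $c$.

\emph{Step 4: prior A.} Now $1+\chi^2\le\EE e^{nZ}$ with $Z=Z_{0,0}$. We first show that the gradient of $Z$ is typically much smaller than the bound in \eqref{eq:derivs}. Let $H(\zeta,\zeta')=\langle a_0'(\zeta),a_0(\zeta')\rangle$. Let $\sigma,\tilde\sigma$ be independent and uniform, and put $\varrho=N^{-1}\sum_{|S|=s}\prod_{i\in S}\sigma_i\tilde\sigma_i$. Then
\[
\EE|\nabla_\gamma Z|^2=\EE_{\sigma,\tilde\sigma}\Big[\varrho\;\EE_{\gamma,\gamma'}\Big\{H\big(q_\gamma(\sigma),q_{\gamma'}(\sigma)\big)\,H\big(q_\gamma(\tilde\sigma),q_{\gamma'}(\tilde\sigma)\big)\Big\}\Big].
\]
Given $\sigma$ and $\tilde\sigma$, the two arguments of $H$ are $\varrho$-correlated standard Gaussian vectors in $\RR^2$. The bounded function $H$ is odd in $\zeta$, and it is even with mean zero in $\zeta'$. So its Hermite expansion has no terms of total degree below $3$, and the inner expectation is at most $C|\varrho|^3$ in absolute value.

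The variable $\varrho$ is a polynomial of degree $s$ in the independent signs $\sigma_i\tilde\sigma_i$, and $\EE\varrho^2=1/N$. Bonami's lemma \cite[Chapter 9]{odonnell} gives $\EE\varrho^4\le9^s(\EE\varrho^2)^2=9^s/N^2$. The same argument applies to $\gamma'$, so $\EE|\nabla Z|^2\le C/N^2$.

We now apply \eqref{eq:MP} twice, as in \cite{adamczak}. By \eqref{eq:derivs} the function $|\nabla Z|$ is $C/N$-Lipschitz, so $\||\nabla Z|\|_\ell\le C\sqrt\ell/N$. Hence $\|Z\|_\ell\le C\ell/N$. As $\EE Z=0$, we obtain $\chi^2\le\sum_{\ell\ge2}(Cn/N)^\ell$, which is at most $10^{-4}$ for small $c$.
\end{proof}

\subsection{Functions with no useful symmetry}

\begin{Lem}
\label{lem:alt}
If $n\le\max\{N,\sqrt{kN}\}$, there is a prior on $L$-Lipschitz functions with $|f|\le1/2$ satisfying $H_1$ under which the law of $\mathcal D$ is within total variation $1/50$ of $P_*$.
\end{Lem}

\begin{proof}
Give $f$ independent values with law $\Lambda$ at the $M$ design points. These points are at least $1/L$ apart, so $f$ extends to an $L$-Lipschitz function with $|f|\le1/2$ \cite{mcshane}. If the covariates are distinct, the responses are i.i.d.\ with density $\nu$. So the law of $\mathcal D$ is within $n^2/M\le N^22^{-m}\le1/100$ of $P_*$.

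The density of $\Lambda$ is even and increasing in $|y|$ on $(-1/2,1/2)$. So $\Lambda$, and hence $\nu$, gives mass at most $1/2$ to any interval of length $1/2$. Note that $2(t+5\eta)\le1/2$. For a pair $(h_0,B)$ from Lemma \ref{lem:net}, the quantity
\[
\PP\big(|Y-h_0(X)|\le t+5\eta\ \big|\ f\big)
\]
is therefore an average of $M$ independent $[0,1]$-valued variables with means at most $1/2$. By Hoeffding's inequality it exceeds $3/4$ with probability at most $e^{-M/8}$. We have $\log|\mathcal N|\le C(d^{r+2}\log^2(dK)+K)\le CKd^{r+3}$, whereas $M\ge cK2^{d/2}$. So for large $d$, with probability at least $99/100$, it is at most $3/4$ for all pairs in $\mathcal N$.

On this event every $h\in\mathcal H_K$ has $\PP(|Y-h(X)|>t+2\eta\mid f)\ge1/4-\delta>4\delta$. Clipping a member of $\cF_\fg$ to $[-1,1]$ keeps it in $\cF_\fg$ and does not increase $|Y-h(X)|$. So every candidate with $K_\fg\le K$ fails. Conditioning the prior on this event changes the law of $\mathcal D$ by at most $1/100$.
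\end{proof}

These lemmas now give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Chebyshev's inequality, $\PP(|\gamma|^2>2N)\le2/N\le1/100$. By Lemma \ref{lem:null}, priors A and B conditioned on $|\gamma|^2\le2N$ are supported on $H_0$. Recall that $N$ is of order $d^{r+2}$ and $k$ is of order $K$.

(a) It suffices to treat $n\le c\max\{N,\sqrt{kN}\}$. Use the conditioned prior A if $k<N$, and the conditioned prior B otherwise. By Lemmas \ref{lem:chi} and \ref{lem:alt}, the mixtures over $H_0$ and $H_1$ are within total variation $1/200+1/100+1/50<1/10$ of each other. So the two error probabilities of any test sum to at least $9/10$.

(b) We may assume $|\hat f|\le1/2$. The loss is then at most $1$, and conditioning on $|\gamma|^2\le2N$ lowers a Bayes risk by at most $1/100$. It therefore suffices to show that the unconditioned Bayes risk is at least $0.11$ in each of two cases. Let $(X,Y)$ be one further observation.

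Suppose first that $n+1\le cN$, and use prior A. The variable $\hat f(X)Y$ is bounded by $1/2$ and has mean zero under $(\mu\otimes\nu)^{n+1}$. By Lemma \ref{lem:chi} with $n+1$ observations, $\EE\hat f(X)f(X)=\EE\hat f(X)Y\le1/200$. Hence the Bayes risk is at least $\EE f(X)^2-1/100=0.115$.

Suppose instead that $n\le k/10$, and use prior B. With probability at least $9/10$, the index $j$ of $X$ does not occur in the sample. On this event $f(X)$ has law $\Lambda$ given $X$ and $\mathcal D$. Hence the Bayes risk is at least $9/80>0.11$.
\end{proof}

\section{Appendix: Proof of the Lower Bound for Discrete Groups}
\label{app:discrete}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Linear maps commute with scaling, so we may work in the ball of radius $40$. Write $x=(x^0,\bar x)\in\RR\times\RR^{d-1}$ and $[x,x']=x^0x'^0-\langle\bar x,\bar x'\rangle$. Let $\mathbb H=\{x:[x,x]=1,\ x^0>0\}$ be hyperbolic space, with $\cosh\dist(x,x')=[x,x']$.

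By the standard random choice, there are $M\ge e^{cd}$ unit vectors $u_i\in\RR^{d-2}$ with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. Put
\[
o_{\pm1}=(\cosh1,\ \pm\sinh1,\ 0),\qquad x_i=(\cosh4,\ 0,\ u_i\sinh4).
\]
These points lie in $\mathbb H$ and in the ball of radius $40$. They satisfy $\dist(o_1,o_{-1})=2$ and $[x_i,o_{\pm1}]=a$, where $a=\cosh4\cosh1$. In particular $\dist(x_i,o_{\pm1})\ge4$.

\emph{The group.} Given $\lambda$, let $n_i=x_i-o_{\lambda_i}$, so that $[n_i,n_i]=2-2a<-1$. The reflection
\[
R_i(x)=x-2\frac{[x,n_i]}{[n_i,n_i]}\,n_i
\]
has bounded operator norm, preserves $\mathbb H$, and exchanges $x_i$ with $o_{\lambda_i}$. Let $G_\lambda$ be generated by the $R_i$. Points with equal labels then share an orbit.

Let $H_i=\{x\in\mathbb H:[x,n_i]\le0\}$ be the set of points at least as close to $x_i$ as to $o_{\lambda_i}$. The reflection $R_i$ maps $\mathbb H\setminus H_i$ into $H_i$. For $i\ne j$ we have $[n_i,n_j]\ge\frac12\cosh^24-2a$, so
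\[
[n_i+n_j,n_i+n_j]\ge\cosh^24-8a>0 .
\]
The vector $n_i+n_j$ also has a positive first coordinate. Hence $[x,n_i+n_j]>0$ on $\mathbb H$, and $H_i\cap H_j=\emptyset$. Next, for $x\in H_i$ and $o\in\{o_1,o_{-1}\}$,
\[
4\le\dist(o,x_i)\le\dist(o,x)+\dist(x,o_{\lambda_i})\le2\dist(o,x)+2 .
\]
So both $o_1$ and $o_{-1}$ are at distance at least $1$ from every $H_i$.

By induction on its length, a non-empty word $R_{i_1}\cdots R_{i_\ell}$ with distinct adjacent indices maps $o_1$ into $H_{i_1}$. Thus every element of $G_\lambda$ other than the identity moves $o_1$ by at least $1$, and $G_\lambda$ is discrete. Also the orbit $G_\lambda o_1$ is at distance at least $1$ from $o_{-1}$.

\emph{The function.} On $\mathbb H$ let $\phi=1-2\min\{1,\dist(\cdot,G_\lambda o_1)\}$. This is $G_\lambda$-invariant and $\phi(o_{\pm1})=\pm1$, so $\phi(x_i)=\lambda_i$. Define
\[
h(x)=\big(1-2\,|[x,x]-1|\big)_+\ \phi\big(x/\sqrt{[x,x]}\big)
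\]
when $x^0>0$ and $[x,x]>0$, and $h(x)=0$ otherwise. Then $h$ is $G_\lambda$-invariant on $\RR^d$ and vanishes unless $1/2<[x,x]<3/2$. The hyperbolic length of a curve in $\mathbb H$ is at most its Euclidean length. So $h$ is Lipschitz on the ball of radius $40$, with an absolute constant.

\emph{The lower bound.} Draw $\lambda$ uniformly, and let $Y=\lambda_i$ when $X=x_i$. Every group $G_{\lambda'}$ has at most two effective orbits, and $G_\lambda$ fits. Let $\hat\lambda$ be the first labelling, in a fixed order, whose group the procedure accepts. If the procedure is $2$-correct, then $\hat\lambda$ exists and $G_{\hat\lambda}$ does not fail. So some function that is constant on each label class of $\hat\lambda$ is within $t+2\eta<1$ of $\lambda$ on a fraction at least $1-4\delta\ge9/10$ of the points. Taking signs, $\lambda$ is within Hamming distance $M/10$ of one of the four vectors $\pm\hat\lambda$ and $\pm(1,\dots,1)$.

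The binary entropy of $1/10$ is less than $0.47$, so there are at most $4\cdot2^{0.47M}$ such labellings. Given the data, $\lambda$ is uniform on at least $2^{M-n}\ge2^{M/2}$ labellings. Averaged over $\lambda$, the procedure is therefore $2$-correct with probability at most $4\cdot2^{-0.03M}$.
\end{proof}

\end{document}
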